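# The risk of Hilbert kernel regression: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hilbert kernel estimator interpolates noisy data and has no tunable parameter. Mitra and Sire state that its excess risk at a point $x$ is equivalent to $\sigma^2(x)/\ln n$ in every dimension, under continuity and growth conditions. We give an elementary proof of this law, based on two short lemmas and one algebraic identity. The statement needs a correction, because it can fail when the regression function is merely continuous. Under exactly the original hypotheses, we prove that the risk is equivalent to $\sigma^2(x)/\ln n+b_n^2$, for an explicit sequence $b_n\to0$. This establishes the law in every case where it is true, including all Hölder regression functions.

**Keywords:** Hilbert kernel, interpolation, regression risk, self-normalized sums

An estimator can fit noisy labels exactly and still be consistent. An early example is the Hilbert kernel estimator of Devroye, Györfi and Krzyżak [1], which is Shepard's inverse distance rule [2] with exponent equal to the dimension. The main theorem of Mitra and Sire [3, Theorem 8] gives its rate of convergence, with an exact constant that depends on neither the dimension nor the density of the data.

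We show that this constant can be read off from the fact that the weights sum to one. The resulting proof needs no integral transform, law of large numbers or exponential tail bound. It also identifies a term that is missing from the theorem when the regression function is very rough.

We first describe the results and their relation to earlier work. The Methods section contains the precise statements, and the Appendix contains the complete proofs, which use no result from the cited papers.

## Results and discussion

### The Hilbert kernel and its risk

For data $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i=0,\dots,n$, the estimator is

$$
\hat f(x)=\sum_{i=0}^n w_i\,y_i,\qquad w_i=\frac{\|x-x_i\|^{-d}}{\sum_{j=0}^n\|x-x_j\|^{-d}}. \tag{1}
$$

Let $\rho$ be the density of the inputs, $f$ the regression function and $\sigma^2$ the conditional variance. Under the hypotheses (H) listed in Methods, Theorem 8 of [3] asserts that

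$$
\mathbb E\big[(\hat f(x)-f(x))^2\big]\sim\frac{\sigma^2(x)}{\ln n}. \tag{2}
$$

It deduces that, for every $\delta>0$ and all $n\ge N_{x,\delta}$,

$$
\mathbb P\big[|\hat f(x)-f(x)|\ge\varepsilon\big]\le\frac{1+\delta}{\varepsilon^2}\,\frac{\sigma^2(x)}{\ln n}\qquad\text{for all }\varepsilon>0. \tag{3}
$$

These assertions cannot be proved as printed, because (H) does not imply them. To state what it does imply, let $V_d$ be the volume of the unit ball and set

$$
b_n=\frac{\int\rho(y)K_n(y)\,[f(y)-f(x)]\,dy}{\int\rho(y)K_n(y)\,dy},\qquad
K_n(y)=\frac1{1+V_d\,\rho(x)\,\|y-x\|^d\,n\ln n}. \tag{4}
$$

Our results are as follows.

- Under (H) alone, $b_n\to0$ and (Theorem 3)
$$
\mathbb E\big[(\hat f(x)-f(x))^2\big]\sim\frac{\sigma^2(x)}{\ln n}+b_n^2. \tag{5}
$$
Hence Eq. (2) holds if and only if $b_n=o(1/\sqrt{\ln n})$.

- Eqs. (2) and (3) hold whenever
$$
f(y)-f(x)=o\Big(\big|\ln\|y-x\|\big|^{-1/2}\Big)\qquad\text{as }y\to x, \tag{6}
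$$
which is weaker than every Hölder condition (Theorem 3).

- Both equations can fail for a bounded continuous $f$, and the $o$ in Eq. (6) cannot be replaced by $O$ (Theorem 4).

- The classification rates that [3] derives from Eq. (2) remain valid, and can be improved (Corollary 5).

### Earlier work and the method of proof

The only earlier derivation of Eq. (2) for general $f$ and $\sigma$ that we know is that of [3]. It represents powers of the weights as Laplace integrals, cuts the integrals into three ranges, and estimates the leading range from both sides. The analysis is then repeated for the diagonal and off-diagonal parts of the bias.

When $f$ and $\sigma$ are constant, Eq. (2) reduces to $\mathbb E\sum_iw_i^2\sim1/\ln n$. This is a statement about the ratio of a sum of squares to the square of a sum, a subject with its own literature [4–6]. It is a case of Theorem 1(iv) of Huillet and Möhle [7], who use Laplace transforms and Karamata theory. Schweinsberg [8] obtained the same rate in a related population model. Our first step, which freezes all the points but one, is standard there, and our Lemma A is a weighted analogue of [7, Lemma 2]. The identity $\mathbb E w_0=1/(n+1)$ appears in both [3] and [7].

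The simplification comes from two further steps.

1. **The normalization fixes the constant.** Up to a known factor, the variance is asymptotically the mean reciprocal of the denominator in Eq. (1). A monotonicity argument extracts this mean from $\mathbb E w_0=1/(n+1)$. We never have to show that the denominator concentrates.

2. **An identity controls the bias.** An exact formula expresses the bias, minus $b_n$, in terms of independent centered variables. No off-diagonal integral has to be estimated.

The kernel $K_n$ used in the second step is the limiting Lagrange function found in [3, Theorem 2]. We borrow its form, but do not use that theorem. We also use the familiar device of splitting a sample into two independent halves.

## Conclusion

The variance of the Hilbert estimator is equivalent to $\sigma^2(x)/\ln n$ under continuity and growth conditions alone. At the same scale, the bias is the deterministic local average $b_n$. The variance dominates under the weak condition (6), but continuity of $f$ does not suffice.

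## Methods

### Definitions, assumptions, and problem setup

**Model.** The pairs $(x_i,y_i)$ are independent copies of $(X,Y)$, where $X$ has density $\rho$. We write $f(y)=\mathbb E[Y\mid X=y]$ and $\sigma^2(y)=\operatorname{Var}(Y\mid X=y)$. The point $x$ is fixed, and almost surely differs from every $x_i$.

**Assumptions (H).** These are the hypotheses of [3, Theorem 8], including the standing assumption of that paper that $\rho$ has finite variance.

- The functions $\rho$, $f$ and $\sigma$ are continuous at $x$, with $\rho(x)>0$ and $\sigma(x)>0$.
- $\mathbb E\|X\|^2<\infty$.
- $\displaystyle\int\rho(y)\,\frac{f^2(y)+\sigma^2(y)}{1+\|y\|^{2d}}\,dy<\infty$.

**Bias-variance decomposition.** Put

$$
\varphi=f-f(x),\qquad T_n=\sum_{i=0}^nw_i\,\varphi(x_i),\qquad \mathcal V=\mathbb E\sum_{i=0}^nw_i^2\,\sigma^2(x_i).
$$

Given the inputs, $\hat f(x)-f(x)$ has mean $T_n$ and variance $\sum_iw_i^2\sigma^2(x_i)$. Thus, for any constant $b$,

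$$
\mathbb E\big[(\hat f(x)-f(x)-b)^2\big]=\mathcal V+\mathbb E\big[(T_n-b)^2\big]. \tag{7}
$$

For $b=0$, the two terms on the right are the variance and bias terms of [3].

### The variance term

**Theorem 1.** *Under (H), $\mathcal V\sim\sigma^2(x)/\ln n$.*

This is the variance asymptotic of [3, Theorem 4].

### The bias term

**Theorem 2.** *Under (H), $b_n\to0$ and $\mathbb E[(T_n-b_n)^2]=o(1/\ln n)$.*

This replaces Theorem 6 of [3], which asserts the same estimate without the centering $b_n$.

### Asymptotic equivalent for the regression risk

**Theorem 3.** *Assume (H).*

1. *Eq. (5) holds. In particular, $\hat f(x)\to f(x)$ in mean square and in probability.*
2. *Eq. (2) holds if and only if $b_n=o(1/\sqrt{\ln n})$, and in that case Eq. (3) holds too.*
3. *Condition (6) implies $b_n=o(1/\sqrt{\ln n})$.*
4. *Whatever the rate of $b_n$, the inequality in Eq. (3) holds for each fixed $\varepsilon>0$ once $n\ge N_{x,\delta,\varepsilon}$.*

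The next result shows that the term $b_n^2$ cannot be dropped.

**Theorem 4.** *Let $X$ be uniform on the unit ball of $\mathbb R^d$, and let $x=0$. For $\alpha>0$, define*

$$
f(0)=0,\qquad f(y)=\big(1+\big|\ln\|y\|^d\big|\big)^{-\alpha}\quad(y\ne0).
$$

*Let $Y=f(X)+\xi$, where $\xi$ is standard normal and independent of $X$. Then (H) holds. For $\alpha=1/4$, Eqs. (2) and (3) both fail. For $\alpha=1/2$, Eq. (2) still fails.*

The gap in [3] is in the appendix paragraph that relaxes the Hölder condition. The function $\chi_2(x,t)$ is bounded there by a multiple of $\varepsilon\ln(1/t)$, and it enters the off-diagonal integral squared. The squared logarithm cancels the factor $(\ln n)^{-2}$ gained in that integral. The argument therefore gives $\mathbb E T_n^2=o(1)$, rather than $o(1/\ln n)$.

### Rates for the plugin classifier

For $Y\in\{0,1\}$, the plugin classifier thresholds $\hat f(x)$ at $1/2$. Let $\gamma=|f(x)-1/2|$.

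**Corollary 5.** *Under (H), the excess classification risk at $x$ is zero if $\gamma=0$. Otherwise it is at most $(2+o(1))\,\sigma^2(x)/(\gamma\ln n)$.*

This implies the pointwise rates of [3, Theorem 9], which are of order $(\ln n)^{-1/2}$ or slower.

## Appendix A. Proofs of the theorems

### A.1 Preliminaries

We write $\langle g\rangle=\int\rho(y)g(y)\,dy$ for a function $g$, and $\|Z\|_2=(\mathbb EZ^2)^{1/2}$ for a random variable $Z$. For $s>0$, define

$$
R(y)=V_d\,\rho(x)\,\|y-x\|^d,\qquad v_s(y)=\frac1{1+sR(y)},\qquad S_n=\sum_{i=1}^n\frac1{R(x_i)}.
$$

Then

$$
w_0=v_{S_n}(x_0),\qquad\text{with }S_n\text{ independent of }x_0. \tag{A1}
$$

The map $R$ sends the measure $\rho(x)\,dy$ to Lebesgue measure on $(0,\infty)$. In particular,

$$
\int\rho(x)\,v_s^2(y)\,dy=\int_0^\infty\frac{dr}{(1+sr)^2}=\frac1s. \tag{A2}
$$

**Lemma A.** *Let $q\ge0$ be continuous at $x$, with $\int\rho(y)q(y)(1+\|y\|^{2d})^{-1}dy<\infty$. For every $\varepsilon>0$ there is a constant $C$ such that*

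$$
\Big|\langle qv_s^2\rangle-\frac{q(x)}s\Big|\le\frac\varepsilon s+\frac C{s^2}\qquad\text{for all }s>0. \tag{A3}
$$

*If also $\langle qv_1\rangle<\infty$, then*

$$
s\langle qv_s\rangle=(q(x)+o(1))\ln s\qquad\text{as }s\to\infty. \tag{A4}
$$

*Proof.* By Eq. (A2), the left side of Eq. (A3) is at most $\int D\,v_s^2\,dy$, where $D(y)=|\rho(y)q(y)-\rho(x)q(x)|$. Choose a ball $B$ centered at $x$ on which $D\le\varepsilon\rho(x)$. By Eq. (A2) again, $B$ contributes at most $\varepsilon/s$. Since $v_s\le1/(sR)$, its complement contributes at most $s^{-2}\int_{B^c}DR^{-2}\,dy$. This integral is finite by the growth condition on $q$.

For Eq. (A4), note that $\partial_s(sv_s)=v_s^2$. Hence $s\langle qv_s\rangle=\langle qv_1\rangle+\int_1^s\langle qv_t^2\rangle\,dt$, and we insert Eq. (A3). ∎

Under (H), Eq. (A3) applies to $q=1$, $\sigma^2$, $\varphi^2$ and $|\varphi|$. Eq. (A4) applies to $q=1$, and also to $q=|\varphi|$ because $\langle|\varphi|v_1\rangle^2\le\langle\varphi^2v_1^2\rangle<\infty$.

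### A.2 The denominator of the weights: large $n$ behavior

**Lemma B.** *We have $\mathbb E[1/S_n]\sim1/(n\ln n)$ and $\|1/S_n\|_2=O(1/(n\ln n))$.*

*Proof.* The arithmetic-geometric mean inequality gives $S_n\ge n\prod_{i=1}^nR(x_i)^{-1/n}$. By independence and Jensen's inequality, for $n\ge d$,

$$
\mathbb E[S_n^{-2}]\le\frac{\langle R^{2/n}\rangle^n}{n^2}\le\frac M{n^2},\qquad M=\langle R^{2/d}\rangle^d. \tag{A5}
$$

The constant $M$ is finite because $\mathbb E\|X\|^2<\infty$.

Let $L(s)=s\langle v_s\rangle$. Then $L(s)$ is increasing, $L(s)/s$ is decreasing, and $L(s)\sim\ln s$ by Eq. (A4). The weights are exchangeable and sum to one, so Eq. (A1) gives

$$
\mathbb E\Big[\frac{L(S_n)}{S_n}\Big]=\mathbb E\,w_0=\frac1{n+1}. \tag{A6}
$$

For all $s,t>0$,

$$
-\frac{L(t)}t\le\frac{L(t)-L(s)}s\le\frac{t\,L(t)}{s^2}.
$$

Indeed, if $s\ge t$ the middle term lies in $[-L(s)/s,\,0]$, and if $s\le t$ it lies in $[0,\,L(t)/s]$. Set $s=S_n$, take expectations and divide by $L(t)$. By Eqs. (A5) and (A6),

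$$
-\frac1t\le\mathbb E\Big[\frac1{S_n}\Big]-\frac1{(n+1)L(t)}\le\frac{Mt}{n^2}.
$$

Take $t=n\ln^2n$ in the left inequality and $t=n/\ln^2n$ in the right one. In both cases $L(t)\sim\ln n$, and the error term is $O(1/(n\ln^2n))$. This proves the first claim.

Finally, $S_n\ge S'+S''$, where $S'$ and $S''$ are independent copies of $S_{\lfloor n/2\rfloor}$. Thus $S_n^2\ge S'S''$ and $\|1/S_n\|_2\le\mathbb E[1/S_{\lfloor n/2\rfloor}]$, so the second claim follows from the first. ∎

### A.3 The variance term

By symmetry and Eq. (A1), $\mathcal V=(n+1)\,\mathbb E\langle\sigma^2v_{S_n}^2\rangle$. Apply Eq. (A3) with $q=\sigma^2$ and $s=S_n$, and take expectations:

$$
\Big|\frac{\mathcal V}{n+1}-\sigma^2(x)\,\mathbb E[S_n^{-1}]\Big|\le\varepsilon\,\mathbb E[S_n^{-1}]+C\,\mathbb E[S_n^{-2}].
$$

Since $\varepsilon$ is arbitrary, Lemma B gives Theorem 1. ∎

### A.4 The bias term

Let $a=n\ln n$, so that $K_n=v_a$ and $b_n=\langle\varphi v_a\rangle/\langle v_a\rangle$. Since $\varphi(x)=0$, Eq. (A4) with $q=|\varphi|$ and $q=1$ shows that $b_n\to0$.

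The variables

$$
\eta_i=v_a(x_i)\,\big(\varphi(x_i)-b_n\big),\qquad i=0,\dots,n,
$$

are independent, and they are centered by the definition of $b_n$. By Eq. (A3), $\langle\varphi^2v_a^2\rangle=o(1/a)$ and $\langle v_a^2\rangle=O(1/a)$. Hence

$$
\tau_n^2:=\sum_{i=0}^n\mathbb E\,\eta_i^2\le2(n+1)\big(\langle\varphi^2v_a^2\rangle+b_n^2\langle v_a^2\rangle\big)=o\Big(\frac1{\ln n}\Big).
$$

It remains to show that $\|T_n-b_n\|_2=O(\tau_n)$.

Let $S=\sum_{i=0}^n1/R(x_i)$. Dividing the identity $1/R=v_a\,(a+1/R)$ at $x_i$ by $S$ gives $w_i=v_a(x_i)\,(a/S+w_i)$. Multiply by $\varphi(x_i)-b_n$ and sum over $i$:

$$
T_n-b_n=\frac aS\sum_{i=0}^n\eta_i+\sum_{i=0}^nw_i\,\eta_i. \tag{A7}
$$

The last sum is a convex combination of the $\eta_i$. Its square is therefore at most $\sum_i\eta_i^2$, and its norm is at most $\tau_n$.

For the first term, split $\{0,\dots,n\}$ into two sets $I$ and $J$ whose sizes differ by at most one. We have $S\ge\sum_{j\in J}1/R(x_j)$. This lower bound is distributed as $S_{|J|}$ and is independent of $(\eta_i)_{i\in I}$. By Lemma B,

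$$
\Big\|\frac aS\sum_{i\in I}\eta_i\Big\|_2\le a\,\Big\|\frac1{S_{|J|}}\Big\|_2\,\Big\|\sum_{i\in I}\eta_i\Big\|_2=O(\tau_n).
$$

The same bound holds with $I$ and $J$ exchanged. Eq. (A7) now proves Theorem 2. ∎

### A.5 Asymptotic equivalent for the regression risk

We prove the four parts of Theorem 3 in order.

*Part 1.* Theorem 2 and the triangle inequality give $\|T_n\|_2=|b_n|+o(1/\sqrt{\ln n})$. Hence

$$
\mathbb E\,T_n^2=b_n^2+o\big(b_n^2+1/\ln n\big).
$$

Since $\sigma(x)>0$, Eq. (5) follows from Theorem 1 and Eq. (7) with $b=0$.

*Part 2.* The equivalence is immediate from Eq. (5). Markov's inequality turns Eq. (2) into Eq. (3).

*Part 3.* Fix $\varepsilon>0$. By Eq. (6) and the continuity of $\rho$, there is $r_0\in(0,1)$ such that $\rho|\varphi|\le\varepsilon\rho(x)/\sqrt{\ln(1/R)}$ on $\{0<R<r_0\}$. On $\{R\ge r_0\}$ we have $1/R\le(1+1/r_0)\,v_1$. Therefore

$$
L(a)\,|b_n|\le\Big\langle\frac{|\varphi|}{R+1/a}\Big\rangle
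\le\Big(1+\frac1{r_0}\Big)\langle|\varphi|v_1\rangle+\varepsilon\int_0^1\frac{dr}{(r+1/a)\sqrt{\ln(1/r)}}.
$$

Splitting at $r=1/a$ bounds the integral by $1/\sqrt{\ln a}+2\sqrt{\ln a}$. Since $L(a)\sim\ln a\sim\ln n$, we obtain $\limsup|b_n|\sqrt{\ln n}\le2\varepsilon$, and $\varepsilon$ is arbitrary.

*Part 4.* By Theorems 1 and 2 and Eq. (7) with $b=b_n$,

$$
\mathbb E\big[(\hat f(x)-f(x)-b_n)^2\big]\sim\frac{\sigma^2(x)}{\ln n}.
$$

Apply Markov's inequality at the level $(\varepsilon-|b_n|)^2$, and use $b_n\to0$. ∎

### A.6 The counterexample

In Theorem 4, $f$ is bounded and continuous, $\sigma=1$, and $\rho$ is constant on the unit ball. So (H) holds.

The variables $\|x_i\|^d$ are uniform on $(0,1)$. With probability at least $1-(n+1)/n^2$, they all exceed $n^{-2}$. On this event, every $f(x_i)$ is at least $\varepsilon_n=(1+2\ln n)^{-\alpha}$, and so is their convex combination $T_n$. Given the inputs, the noise $\hat f(0)-T_n$ is symmetric. Hence

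$$
\mathbb E\,T_n^2\ge(1-o(1))\,(2\ln n)^{-2\alpha},\qquad
\mathbb P\big[\hat f(0)-f(0)\ge\varepsilon_n\big]\ge\tfrac12-o(1).
$$

For $\alpha=1/4$, the first inequality and Eq. (7) contradict Eq. (2). The second contradicts Eq. (3), whose right side tends to zero at $\varepsilon=\varepsilon_n$. This argument is independent of Theorems 1–3.

For $\alpha=1/2$, the first inequality and Theorem 1 show that the risk is at least $(3/2-o(1))/\ln n$, so Eq. (2) fails again. ∎

### A.7 Rates for the plugin classifier

The excess classification risk at $x$ equals $2\gamma$ times the probability that the plugin and Bayes classifiers disagree. It therefore vanishes when $\gamma=0$. When $\gamma>0$, disagreement forces $|\hat f(x)-f(x)|\ge\gamma$, and Corollary 5 follows from part 4 of Theorem 3 with $\varepsilon=\gamma$. ∎
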